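# THE WORST CASE OF THE INDEX POLICY FOR DUAL SPEED RESTLESS BANDITS WITH SMALL PASSIVE SPEEDS

Claude

*Autonomous unpublished manuscript*

### Abstract

In a dual speed restless bandit, one of $N$ projects is served at a time and the others move at no more than a fraction $\varepsilon$ of their active speed. Whittle's index policy is optimal when $\varepsilon=0$. We show that no positive $\varepsilon$ makes it close to optimal uniformly over models and discount factors $\beta$. With rewards and discounted values scaled to $[0,1]$, we construct identical projects with an arbitrarily small common passive speed for which the optimal value is close to any given $v$ while the index policy earns close to $v^N$. We prove that this is the worst case, up to $O(N^2\varepsilon)$. For two projects and $\beta\ge1/2$, the worst-case loss vanishes as $\varepsilon\to0$ if and only if $\varepsilon^2=o\{(1-\beta)\log(1/(1-\beta))\}$. For every other fixed $N$ we locate this threshold up to the logarithmic factor.

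*Keywords:* Dual speed bandit; index policy; prevailing charge; restless bandit; worst-case analysis

2020 Mathematics Subject Classification: Primary 90B36; Secondary 90C40, 93E20

### 1. Introduction

Gittins (1979) proved that a server is optimally shared among Markovian projects by a priority index, provided that unserved projects do not move. Whittle (1988) extended the index to projects which do move, and Niño-Mora (2001) gave sufficient conditions for it to exist. The resulting policy is a heuristic. Weber and Weiss (1990) showed that it need not be asymptotically optimal. Guha *et al.* (2010) and Ghosh *et al.* (2023) found models, involving nonpreemptive repairs and patients who drop out, in which it earns an arbitrarily small fraction of the optimum. Those models are far from that of Gittins. See Niño-Mora (2023) for a survey.

Glazebrook, Niño-Mora and Ansell (2002), hereafter GNA, studied a class in which the distance from Gittins' model is a parameter. A passive project follows its active dynamics, slowed by a state-dependent factor of at most $\varepsilon$. GNA proved that these *dual speed* projects are indexable, and bounded the loss of the index policy. When values are scaled to $[0,1]$, their bound has a leading term of order $N\varepsilon/(1-\beta)$ and an $O(\varepsilon^2)$ remainder whose constant is not specified. They gave a simple example of suboptimality, but found no loss above 3.3% in 60 000 random problems. A recent example with an idle project that keeps moving (arXiv:2612.50872, Section S.6) has a loss which vanishes linearly with the idle speed.

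This evidence suggests that the discount factor might be removed from the guarantee, so that slow passive motion alone would make the index policy nearly optimal. We show that it cannot, and determine what holds instead. As $\varepsilon\to0$, the best guarantee that is uniform over models and discount factors is

$$R^G\ \ge\ (R^{\rm opt})^N-O(N^2\varepsilon),$$

where $R^G$ and $R^{\rm opt}$ are the scaled values of the index policy and of an optimal policy. The worst-case loss therefore tends to

$$\gamma_N:=\max_{0\le v\le1}(v-v^N)=(1-1/N)\,N^{-1/(N-1)},$$

which is $1/4$ for two projects and tends to 1 as $N$ grows. We also find how small $\varepsilon$ must be. The leading term in GNA is small when $\varepsilon=o(1-\beta)$. For fixed $N$ we show that $\varepsilon=o(\sqrt{1-\beta})$ suffices, and that this can be relaxed by at most a factor $\sqrt{\log(1/(1-\beta))}$. For $N=2$ the relaxed condition is exactly right.

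Section 2 describes the model. Section 3 develops a sample path expression for the value of any policy. It adapts to dual speed projects the running minimum of the index used by Mandelbaum (1986) and in the prevailing charge argument of Weber (1992). Section 4 constructs the examples. Section 5 proves the corresponding guarantees, with one proof deferred to Appendix A.

### 2. The dual speed model

There are $N\ge2$ projects, with disjoint finite state spaces $E_n$ whose union is $E$. In each period $t=0,1,\dots$ exactly one project is served. If it is in state $i$, it earns $r_i\in[0,1]$ and moves to $j$ with probability $P_{ij}$. An unserved project in state $i$ earns nothing and moves to $j$ with probability

$$(1-\varepsilon_i)\delta_{ij}+\varepsilon_iP_{ij},\qquad 0\le\varepsilon_i\le\varepsilon<1.$$

Transitions of different projects are independent. For a discount factor $\beta\in(0,1)$, write

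$$\alpha=1-\beta,\qquad \eta=\frac{\varepsilon}{1-\varepsilon},\qquad x=\frac{\varepsilon^2}{\alpha\log(1/\alpha)}.$$

The value $R^u$ of a stationary policy $u$ is $\alpha$ times its expected total discounted reward. Thus $R^u\in[0,1]$, and we put $R^{\rm opt}=\max_uR^u$.

Consider one project alone, with a charge $m\in[0,1]$ for each period of service. Its optimal scaled value satisfies $0\le U_i(m)\le1-m$ and

$$U_i(m)=\max\big\{\alpha(r_i-m)+\beta(PU(m))_i,\ \ \beta(1-\varepsilon_i)U_i(m)+\beta\varepsilon_i(PU(m))_i\big\}.\tag{1}$$

The only result on restless bandits that we import is indexability (GNA, Lemma 2 and Theorem 1, together with Niño-Mora (2001)). There are numbers $G_i\in[0,1]$, the Whittle indices, such that the first term attains the maximum in (1) when $G_i\ge m$ and the second does so when $G_i\le m$.

The *index policy* serves a project of largest current index, and $R^G$ denotes its value. Our results hold for any rule for breaking ties. The quantity of interest is

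$$L_N(\varepsilon,\beta)=\sup\,(R^{\rm opt}-R^G),$$

where the supremum is over all $N$-project models with speeds at most $\varepsilon$, all initial states and all tie-breaking rules.

### 3. Policy evaluation by marked paths

Let $X(0),X(1),\dots$ be a Markov chain with matrix $P$, and let $\xi(0),\xi(1),\dots$ be independent uniform variables on $[0,1]$, independent of the chain. Call position $s$ *terminal* if $\xi(s)\le\alpha$, and *marked* if $\xi(s)\le\mu_{X(s)}$, where

$$\mu_i=\frac{\alpha}{\alpha+\beta\varepsilon_i}\in(\alpha,1].$$

Every terminal position is marked. The index of position $s$ is $G_{X(s)}$. Define $M[s]$ to be the smallest index among the marked positions from $s$ to the first terminal position at or after $s$, inclusive.

**Lemma 1.** *Let $X(0)=i$.*

(a) $\mathbb E(M[0]-G_i)^+=U_i(G_i)=\varepsilon_i(G_i-r_i)/(1-\varepsilon_i)\le\eta.$

(b) *If position 0 is terminal, then $M[0]=G_i$. Otherwise $M[1]\ge M[0]$, with strict inequality only if position 0 is marked and $M[0]=G_i$.*

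(c) $\mathbb E(M[1]-M[0];\ 0\text{ is not terminal})=\alpha(G_i-r_i)$, *and* $\mathbb E|M[1]-M[0]|\le2\alpha$.

*Proof.* Part (b) follows from the definition. Put $q_i(m)=\mathbb P(M[0]>m)$. Then

$$q_i=\alpha+\beta(Pq)_i\quad\text{if }G_i>m,\qquad q_i=(1-\mu_i)(Pq)_i\quad\text{if }G_i\le m.$$

These equations have a unique solution because $1-\mu_i\le\beta$. They are also the equations for the scaled discounted service time under the policy that serves exactly when the index exceeds $m$. That policy is optimal in (1), so $U_i'(m)=-q_i(m)$ between index values. Since $U_i$ is continuous and $U_i(1)=0$, we obtain $U_i(m)=\mathbb E(M[0]-m)^+$.

Let $W=(PU(G_i))_i=\mathbb E(M[1]-G_i)^+$. At $m=G_i$ both terms attain the maximum in (1), which gives

$$U_i(G_i)=(1-\mu_i)W,\qquad(\mu_i-\alpha)W=\alpha(G_i-r_i).$$

Eliminating $W$ proves (a). The first expectation in (c) equals $(\mu_i-\alpha)W$. The event that position 0 is terminal adds at most $\alpha$ to the second. ∎

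We now construct the system from independent marked paths, one for each project, and further independent uniform variables $\zeta_n(t)$. Project $n$ is at position $s_n(t)$ of its path at time $t$, with $s_n(0)=0$. In period $t$ it advances one position if it is served. If it is unserved and in state $i$, it advances one position when $\zeta_n(t)\le\varepsilon_i$; we call this a *passive step*. We say that its clock *rings* when $\zeta_n(t)\le\varepsilon$. Policies do not observe the marks.

Let $G_n(t)$ be the current index of project $n$, and put

$$M_n(t)=M_n[s_n(t)],\qquad \overline M(t)=\max_nM_n(t),\qquad e_n(t)=(M_n(t)-G_n(t))^+.$$

Let $\mathcal F_t$ record the history to time $t$, including the clocks of earlier periods and the variables $\xi$ at positions already left. Let $\mathcal F^n_t$ record in addition the entire marked paths of all projects *other than* $n$. By induction on $t$, given $\mathcal F^n_t$, the marked path of $n$ from $s_n(t)$ onwards is distributed as a new marked path from its current state. Lemma 1(a) therefore gives

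$$\mathbb E\{e_n(\tau);\ \tau<\infty\}\le\eta\,\mathbb P(\tau<\infty)\quad\text{for every }(\mathcal F^n_t)\text{-stopping time }\tau.\tag{2}$$

Write $a(t)$ for the project served in period $t$, and $r(t)$, $G(t)$ for its reward and index. Let $T$ be the first period in which the served project is at a terminal position. No position is served twice, so $T$ is independent of the state process and $\mathbb P(T\ge t)=\beta^t$. Hence $R^u=\mathbb E\,r(T)$.

If $a(T)=n$, then $e_n(T)=0$. Applying (2) to the time that equals $T$ when $a(T)\ne n$, and is infinite otherwise, gives

$$\mathbb E\,e_n(T)\le\eta.\tag{3}$$

Finally, separate the changes in the $M_n$ into those due to service and those due to passive steps:

$$D(t)=M_{a(t)}(t+1)-M_{a(t)}(t),\qquad B_n=\sum_{t<T,\ a(t)\ne n}|M_n(t+1)-M_n(t)|,\qquad B=\sum_nB_n.$$

For $t<T$ we have $D(t)\ge0$, and $D(t)>0$ only if $M_{a(t)}(t)=G(t)$. By Lemma 1(c), an unserved project contributes at most $2\alpha\varepsilon\beta^t$ to $\mathbb EB$ in period $t$. Thus

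$$\mathbb EB_n\le2\varepsilon,\qquad \mathbb EB\le2(N-1)\varepsilon,\qquad \overline M(t)\ge\overline M(0)-B\quad(t\le T).\tag{4}$$

**Lemma 2.** (Policy evaluation.) *For every policy and every function $f$,*

$$\mathbb E\big[f(G(T))\{G(T)-r(T)\}\big]=\mathbb E\sum_{t<T}f(G(t))D(t).\tag{5}$$

*Moreover,*

$$R^{\rm opt}\le\mathbb E\overline M(0)+2(N-1)\varepsilon.\tag{6}$$

*Proof.* Condition on $\mathcal F_t$ and use Lemma 1(c). Both sides of (5) equal

$$\sum_t\alpha\,\mathbb E\big[f(G(t))\{G(t)-r(t)\};\ T\ge t\big].$$

Taking $f=1$ gives $R^u=\mathbb E\{G(T)-\sum_{t<T}D(t)\}$. Since

$$G(T)=M_{a(T)}(T)\le\overline M(0)+\sum_{t<T}D(t)+B,$$

inequality (6) follows from (4). ∎

**Remark 1.** When $\varepsilon=0$ every position is marked, and $M[0]$ is Weber's prevailing charge at a geometric time. In that case $\mathbb E\overline M(0)$ is the integral formula of Whittle (1980) for the optimal value. Brown and Smith (2013) used that formula as an upper bound for bandit superprocesses. The additional device here is to thin the positions over which the minimum is taken.

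### 4. A class of examples

Fix $N\ge2$, $\beta\ge\frac12$, $0<\varepsilon\le1/(20N)$ and $v\in(0,1)$. Put

$$k=\lceil8\log(1/\alpha)\rceil,\qquad \ell=2\lceil2k/\varepsilon\rceil,$$

and let $J\ge0$ be the integer with $\beta^{(J+1)\ell}<v\le\beta^{J\ell}$.

Each project is a copy of the following one. The states are $0,1,\dots,J\ell$, the initial state is 0, and every passive speed equals $\varepsilon$. Service moves state $s<J\ell$ to $s+1$. State $J\ell$ is absorbing and has reward 1. The other states form $J$ *blocks* of length $\ell$, with rewards

$$r_{j\ell+h}=1-c_h,\qquad c_h=(1+\alpha/\varepsilon)^{h-\ell},\qquad 0\le j<J,\quad0\le h<\ell.$$

We call $1-r_s$ the *cost* of state $s$. Let $c$ be the mean of $c_0,\dots,c_{\ell-1}$. Then

$$\alpha\ell c=\varepsilon\{1-(1+\alpha/\varepsilon)^{-\ell}\}\le\varepsilon.\tag{7}$$

We have $\varepsilon\ell\le4k+2\varepsilon\le40\log(1/\alpha)$, so $\alpha\ell/\varepsilon\le40/x$. Bernoulli's inequality in (7) now gives

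$$\frac{x}{x+40}\le\frac1{1+\alpha\ell/\varepsilon}\le c\le1.\tag{8}$$

The idea is as follows. Only one project needs to reach the absorbing state. Within a block, however, the index policy serves the project that is furthest behind. When one project enters the next block, the others are so close that passive motion carries them in too, and they regain priority. The server therefore takes all $N$ projects along the whole line.

**Lemma 3.** *The index is strictly decreasing along each block.*

*Proof.* The function $F_s(m)=r_s-m+U_s(m)/\eta$ is strictly decreasing on $[0,1]$, and it vanishes at $G_s$ by Lemma 1(a). Let $s$ and $s+1$ lie in one block. From (1),

$$U_{s+1}(m)-U_s(m)\le\alpha\{U_{s+1}(m)+m-r_s\}\le\alpha(1-r_s).$$

Also $r_s-r_{s+1}=\alpha(1-r_s)/\varepsilon$. Therefore

$$F_{s+1}(m)-F_s(m)\le\alpha(1-r_s)(1/\eta-1/\varepsilon)<0,$$

and so $G_{s+1}<G_s$. ∎

An unabsorbed project advances exactly when it is served or its clock rings. Let $\mathcal G$ be the event that, for every clock and every starting period $t<NJ\ell$:

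(i) the clock rings at least $k$ times in the $\ell/2$ periods starting at $t$;

(ii) for every $h\ge k$, it rings fewer than $h$ times in the $2Nh$ periods starting at $t$.

The mean number of rings in (i) is at least $2k$. By Chernoff's bound, (i) fails for a given clock and $t$ with probability at most $e^{-k/4}\le\alpha^2$. The corresponding probability for (ii) is at most

$$\sum_{h\ge k}\binom{2Nh}{h}\varepsilon^h\le\sum_{h\ge k}(2eN\varepsilon)^h\le2e^{-k}\le\alpha^2.$$

Using (7), $J\ell\alpha\le\log(1/v)$ and $\ell\ge2N$, we conclude that

$$c\,\mathbb P(\mathcal G^c)\le2cN^2J\ell\alpha^2\le2N^2J\alpha\varepsilon\le N\varepsilon\log(1/v).\tag{9}$$

Let $t_j$ be the first time at which some project is in state $j\ell$. The sum of the states increases in every period before $t_J$, so $t_j\le Nj\ell$.

**Lemma 4.** *Under the index policy, on $\mathcal G$, every project lies in $[j\ell-k,\,j\ell]$ at time $t_j$, for $0\le j\le J$.*

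*Proof.* This holds for $j=0$. Suppose that it holds for some $j<J$. By (i), every project lies in $[j\ell,\,j\ell+\ell/2]$ at time $t'=t_j+\ell/2$. In periods $t',\dots,t_{j+1}-1$ all projects are in one block, so by Lemma 3 a least advanced project is served. There are at most $N\ell$ such periods.

Let $n$ be a project in state $(j+1)\ell$ at time $t_{j+1}$. It was served in one of these periods, since otherwise its clock would violate (ii) with $h=\ell/2$. Let its last service be in period $u$, in state $(j+1)\ell-1-h$.

At time $u$ every project is at least this far advanced. Hence $t_{j+1}-u\le N(h+1)$. The clock of $n$ rings at least $h$ times in these periods, so (ii) forces $h\le k-1$. This completes the induction. ∎

**Theorem 1.** (Failure at small speeds.) *Let $N\ge2$, $\beta\ge\frac12$, $0<\varepsilon\le1/(20N)$ and $v\in(0,1)$. The model above satisfies*

$$R^{\rm opt}\ge1-c(1-v),\qquad R^G\le1-c(1-v^N)+N\varepsilon\{3+\log(1/v)\},$$

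*with $c$ as in (8). In particular,*

$$L_N(\varepsilon,\beta)\ \ge\ \gamma_N\,\frac{x}{x+40}-4N\varepsilon.\tag{10}$$

*Proof.* Suppose first that one project is served forever. Since $c_h$ increases and $\beta^h$ decreases, $\sum_h\beta^hc_h\le c\sum_h\beta^h$. The scaled cost of this policy is thus at most $c(1-\beta^{J\ell})\le c(1-v)$.

Now use the index policy. Let $C_t$ be the total cost of the states left by all projects in period $t$. The cost of the served state is at least $C_t$ minus the number of rings in that period. Hence

$$1-R^G\ge\alpha\,\mathbb E\sum_t\beta^tC_t-N\varepsilon.$$

On $\mathcal G$, for $2\le j\le J$, Lemma 4 shows that every project has completed its first $j-1$ blocks by time $Nj\ell$. Since $\alpha N\ell\ge1-\beta^{N\ell}$, we have on $\mathcal G$

$$\alpha\sum_t\beta^tC_t\ \ge\ \sum_{j=2}^J\alpha N\ell c\,\beta^{Nj\ell}\ \ge\ c\{\beta^{2N\ell}-\beta^{N(J+1)\ell}\}\ \ge\ c(1-v^N)-2N\varepsilon.$$

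The last step uses (7). Together with (9), this gives the bound on $R^G$. For (10), take $v=N^{-1/(N-1)}$, for which $\log(1/v)\le1$. ∎

**Remark 2.** When $x>40/v$, the Gittins index, which ignores passive motion, avoids this failure. Every nonabsorbing state then has reward at most $\alpha\ell/\varepsilon<v$, while the scaled value of perpetual service is at least $v$. That value is therefore strictly increasing in the state, and so equals the Gittins index. The Gittins policy serves a most advanced project and earns at least $1-c(1-v)$.

### 5. On the sharpness of the examples

Throughout this section the index policy is in force. It satisfies

$$\overline M(T)\le G(T)+\sum_ne_n(T).\tag{11}$$

#### 5.1. The size of the loss

**Theorem 2.** (A guarantee uniform in the discount factor.) *For every model of Section 2, every initial state and every $\beta\in(0,1)$,*

$$R^G\ge(R^{\rm opt})^N-6N^2\eta.$$

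*Proof.* Since $r(T)\ge G(T)^{N-1}r(T)$, equation (5) with $f(m)=m^{N-1}$ gives

$$R^G\ge\mathbb E\,G(T)^N-\sum_n\mathbb EA_n,\qquad A_n=\sum_{t<T,\ a(t)=n}G(t)^{N-1}D(t).\tag{12}$$

Let $\tau_n$ be the first period $t\le T$ in which $n$ is served and $M_n(t)=G_n(t)$, with $\tau_n=\infty$ if there is none. Put $Z_n=\sum_{n'\ne n}e_{n'}(\tau_n)$ when $\tau_n<\infty$, and $Z_n=0$ otherwise. For each $n'\neq n$, $\tau_n$ is an $(\mathcal F^{n'}_t)$-stopping time. So $\mathbb EZ_n\le(N-1)\eta$ by (2). We claim that

$$A_n\le\frac{\overline M(T)^N-\overline M(0)^N}{N}+B+B_n+Z_n.\tag{13}$$

If $\tau_n=\infty$, then $A_n=0$, and the right-hand side is nonnegative by (4).

Otherwise, each nonzero term of $A_n$ has $t\ge\tau_n$ and $G(t)=M_n(t)$. By convexity it is at most $\{M_n(t+1)^N-M_n(t)^N\}/N$. The function $m^N/N$ is 1-Lipschitz on $[0,1]$, so summing gives

$$A_n\le\frac{M_n(T)^N-M_n(\tau_n)^N}{N}+B_n.$$

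At time $\tau_n$, the value $M_n(\tau_n)$ is the largest current index. Hence

$$M_n(\tau_n)\ge\overline M(\tau_n)-Z_n\ge\overline M(0)-B-Z_n,$$

which proves (13).

Sum (13) over $n$ and substitute in (12). By (3) and (11), $\mathbb E\,G(T)^N\ge\mathbb E\,\overline M(T)^N-N^2\eta$. Therefore

$$R^G\ge\mathbb E\,\overline M(0)^N-N^2\eta-(N+1)\mathbb EB-N(N-1)\eta\ge\mathbb E\,\overline M(0)^N-4N^2\eta.$$

Jensen's inequality and (6) give $\mathbb E\,\overline M(0)^N\ge(R^{\rm opt})^N-2N^2\varepsilon$, and the result follows. ∎

**Corollary 1.** (The exact worst case.) *Fix $N\ge2$. For every $v\in(0,1)$ there is a sequence of discount factors and of models, with identical projects and a common passive speed tending to 0, along which $R^{\rm opt}\to v$ and $R^G\to v^N$. Moreover,*

$$\lim_{\varepsilon\to0}\ \sup_{0<\beta<1}L_N(\varepsilon,\beta)=\gamma_N.$$

*Proof.* In Theorem 1 let $\varepsilon\to0$ with $\alpha=\varepsilon^3$, so that $x\to\infty$ and $c\to1$. Then $R^{\rm opt}\ge v$ and $\limsup R^G\le v^N$. Theorem 2 forces both limits. The last assertion follows from (10) and the bound $L_N\le\gamma_N+6N^2\eta$ of Theorem 2. ∎

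Taking $v$ small shows that $R^G/R^{\rm opt}$ can be arbitrarily close to 0 under any positive bound on the speeds, even with two identical projects.

#### 5.2. The critical speed

For a pair of projects put $Y_{nn'}(t)=\min\{M_n(t),M_{n'}(t)\}$. We omit the subscripts when the pair is fixed.

**Lemma 5.** *We have*

$$R^{\rm opt}-R^G\le5N\eta+\sum_{n<n'}\mathbb E\{Y_{nn'}(T)-Y_{nn'}(0)\}^+.$$

*Proof.* Put $S(t)=\sum_nM_n(t)-\overline M(t)$. Then

$$\sum_{t<T}D(t)\le\overline M(T)-\overline M(0)+S(T)-S(0)+B.$$

Use (5) with $f=1$, together with (3), (4), (6) and (11), to obtain

$$R^{\rm opt}-R^G\le5N\eta+\mathbb E\{S(T)-S(0)\}.$$

Let $\nu_t(m)$ be the number of projects with $M_n(t)>m$, so that $S(t)=\int_0^1(\nu_t(m)-1)^+\,dm$. When $\nu$ increases, $\binom\nu2$ increases by at least as much as $(\nu-1)^+$. Any increase in the integrand between times 0 and $T$ is therefore at most the number of pairs with $Y(0)\le m<Y(T)$. Integration over $m$ finishes the proof. ∎

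**Lemma 6.** *Suppose that the clocks of $n$ and $n'$ do not ring in periods $t,\dots,t'-1$. Then $\min\{G_n,G_{n'}\}$ is nonincreasing on $[t,t']$. If also $t'\le T$, then*

$$Y(t')-Y(t)\le e_n(t')+e_{n'}(t').$$

*Proof.* In each of these periods at most one of the two projects moves, and its index before the move is at least that of the other. This proves the first assertion.

By Lemma 1(b), $Y$ is nondecreasing on $[t,t']$ when $t'\le T$. If it increases, then in the first period of increase one of the pair is served with index $Y(t)$. By the first assertion, one of the pair has index at most $Y(t)$ at time $t'$. Its value of $M$ is at least $Y(t')$. ∎

**Theorem 3.** (Sufficient conditions for a small loss.) *For every model of Section 2, every initial state and every $\beta\in(0,1)$,*

$$R^{\rm opt}-R^G\le\eta\,\min\Big\{N^2\Big(5+\frac{2\varepsilon}{1-\beta}\Big),\ 5N|E|\Big\}.$$

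*Proof.* Fix a pair, and cut $[0,T]$ at the periods in which either of its clocks rings. By Lemma 6, $\{Y(T)-Y(0)\}^+$ is at most $e_n(T)+e_{n'}(T)$ plus the sum, over these periods $t<T$, of

$$e_n(t)+e_{n'}(t)+|M_n(t+1)-M_n(t)|+|M_{n'}(t+1)-M_{n'}(t)|.$$

The rings in period $t$ are independent of $\mathcal F_t$ and of the marked paths. By Lemma 1 and (3), the mean of the total is at most

$$2\eta+\frac{2\varepsilon}{\alpha}(2\eta+4\alpha)\le10\eta+\frac{4\varepsilon\eta}\alpha.$$

Lemma 5 now gives the first bound.

For the second, the probability that either project takes a passive step from a terminal position before $T$ is at most $2\varepsilon$. Outside this event, $M_n$ and $M_{n'}$ are nondecreasing on $[0,T]$. Apart from changes counted in $B_n+B_{n'}$, the process $Y$ increases only when one of the pair, say $n$, is served, $G_n(t)=M_n(t)=Y(t)$, and $M_n$ increases. This increase in $Y$ is at most $M_{n'}(t)-G_n(t)\le e_{n'}(t)$.

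For each index value $g$ of project $n$, this can happen only in the first period in which service raises $M_n$ from $g$. That period is an $(\mathcal F_t^{n'})$-stopping time. So (2) and (4) give

$$\mathbb E\{Y(T)-Y(0)\}^+\le(|E_n|+|E_{n'}|)\eta+6\varepsilon.$$

By Lemma 5 the loss is at most $\{(N-1)|E|+3N^2+2N\}\eta$. This is at most $5N|E|\eta$ because $|E|\ge N$. ∎

The first bound in Theorem 3 lacks the logarithm in (10). For two projects the logarithm can be recovered. The proof of the next lemma is in Appendix A.

**Lemma 7.** *There are absolute constants $C$ and $\varepsilon_0>0$ such that, for $N=2$ and $0<\varepsilon\le\varepsilon_0$,*

$$\mathbb E\{Y(T)-Y(0)\}^+\le C\Big\{\varepsilon^{1/8}+\frac{\varepsilon^2}{\alpha\log(1/\varepsilon)}\Big\}.$$

**Theorem 4.** (Two projects.) *There is an absolute constant $C$ such that, for $\beta\ge\frac12$ and $0<\varepsilon\le1/40$,*

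$$\frac{x}{4(x+40)}-8\varepsilon\ \le\ L_2(\varepsilon,\beta)\ \le\ C\,(x+\varepsilon^{1/8}).$$

*Proof.* The lower bound is (10). Since $L_2\le1$, we may assume $\varepsilon\le\varepsilon_0$ for the upper bound. If $\alpha\ge\varepsilon^3$, then $\varepsilon^2/\{\alpha\log(1/\varepsilon)\}\le3x$, and Lemmas 5 and 7 apply. If $\alpha<\varepsilon^3$, then $x>\alpha^{-1/3}/\log(1/\alpha)\ge e/3$, and the bound is trivial. ∎

**Corollary 2.** (The critical speed.) *Fix $N$, and let $\varepsilon\to0$ with $\beta\in[\frac12,1)$ varying arbitrarily. Then $L_N(\varepsilon,\beta)\to0$ if $\varepsilon^2=o(1-\beta)$, and only if*

$$\varepsilon^2=o\Big\{(1-\beta)\log\frac1{1-\beta}\Big\}.$$

*For $N=2$ the latter condition is also sufficient.*

*Proof.* Combine Theorem 3, (10) and Theorem 4. ∎

**Remark 3.** We have not proved that the necessary condition is sufficient when $N\ge3$. Appendix A uses the fact that one member of the pair is served in every period.

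**Remark 4.** Our examples are consistent with the results of GNA. Their bound describes the limit $\varepsilon\to0$ with everything else fixed, whereas our models vary with $\varepsilon$ and $\beta$. By Theorem 3, for fixed $N$ a loss bounded away from 0 requires the number of states to be at least of order $1/\varepsilon$. The effect could therefore not appear at small speeds with the four-state projects of their computational study.

### Appendix A. Proof of Lemma 7

The idea is that a long spell without rings, at a time when $Y$ could rise quickly, lets one project pull permanently ahead. We take $\varepsilon$ sufficiently small throughout.

Let $T'\le T$ be the first period in which either the served project is at a terminal position or the other takes a passive step from a marked position. If $T'<T$, restart this definition at time $T'+1$, and so on. Since $\varepsilon_i\mu_i\le\alpha$, the mean number of restarts is at most 1. Each period causing a restart contains a ring, so these periods change $Y$ by at most $8\varepsilon$ in total mean, as in the proof of Theorem 3. By the strong Markov property,

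$$\mathbb E\{Y(T)-Y(0)\}^+\le8\varepsilon+2\max\mathbb E\{Y(T')-Y(0)\},\tag{14}$$

where the maximum is over initial states.

Let $z_n$ be the first terminal position of path $n$. The function $M_n[\cdot]$ is nondecreasing on $[0,z_n]$. On $[0,T']$ we have $s_n(t)\le z_n$, and $M_n(t)$ increases only when $n$ is served with $G_n(t)=M_n(t)$. Put

$$\Delta=\Big\lfloor\frac{\log(1/\varepsilon)}{40\varepsilon}\Big\rfloor,\qquad p=(1-\varepsilon)^{4\Delta}\ge\varepsilon^{1/8},\qquad \rho=\varepsilon^{1/4},\qquad d=\varepsilon^{1/3},$$

and

$$K=\sum_{i\ge0}\beta^{i\Delta}\le1+\frac1{\alpha\Delta}.$$

Then $Y(T')-Y(0)=\sum_{i\ge0}I_i\le1$, where

$$I_i=Y(T'\wedge(i+1)\Delta)-Y(T'\wedge i\Delta).$$

*Step 1: truncated increments.* We show that

$$\mathbb E\sum_i\min(I_i,\rho)\le2\rho/p+4\eta K.\tag{15}$$

Let $\mathcal A_i$ be the event that $i\Delta\le T'$ and that each path $n$ has a position in $[s_n(i\Delta),z_n]$ with index at most $Y(i\Delta)$.

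Suppose that $i\Delta\le T'$ and that path 1, say, has no such position. Then $M_2(i\Delta)=Y(i\Delta)$, and project 2 cannot be served with this index at any time in $[i\Delta,T']$. So $Y$ is constant on that interval. It follows that $I_i=0$ off $\mathcal A_i$, and that $\mathcal A_{i+1}\subseteq\mathcal A_i$.

A project advances at most one position per period. Thus, on $\mathcal A_i$,

$$I_i\le I_i^*:=\min_nM_n[(s_n(i\Delta)+\Delta)\wedge z_n]-Y(i\Delta).$$

Put $t=(i+2)\Delta$, and let $Q_i$ be the event that neither clock rings in periods $i\Delta,\dots,t-1$. It has probability $p$. It is independent of $(\mathcal A_i,I_i^*)$, which depends only on the marked paths and on earlier clocks.

On $Q_i\cap\mathcal A_{i+2}$, one project is served at least $\Delta$ times in these $2\Delta$ periods. By Lemma 6,

$$I_i^*\le\overline M(t)-Y(i\Delta)\le|M_1(t)-M_2(t)|+e_1(t)+e_2(t).\tag{16}$$

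To bound the first term on the right, condition on $\mathcal F^1_t$, which determines $M_2(t)$. Let $\sigma$ be the first position of path 1, at or after $s_1(t)$, with index at most $M_2(t)$. On $\mathcal A_{i+2}$ we have $\sigma\le z_1$, so

$$(M_1(t)-M_2(t))^+\le(M_1[\sigma]-G_{X_1(\sigma)})^+.$$

By the strong Markov property and Lemma 1(a), the right-hand side, taken as 0 if $\sigma=\infty$, has conditional mean at most $\eta$. The same holds with the projects exchanged.

Hence the right-hand side of (16), multiplied by the indicator of $\mathcal A_{i+2}$, has mean at most $4\eta\,\mathbf 1\{t\le T'\}$ given $\mathcal F_t$. Since $\mathbb P(Q_i\cap\{t\le T'\})\le p\beta^{i\Delta}$, we obtain

$$p\,\mathbb E\{\min(I_i^*,\rho);\mathcal A_i\}=\mathbb E\{\min(I_i^*,\rho);\mathcal A_i\cap Q_i\}\le\rho\,\mathbb P(\mathcal A_i\setminus\mathcal A_{i+2})+4\eta p\beta^{i\Delta}.$$

The events $\mathcal A_i$ are nested, so $\sum_i\mathbb P(\mathcal A_i\setminus\mathcal A_{i+2})\le2$. Summation over $i$ gives (15).

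*Step 2: large increments.* We show that

$$\mathbb P(I_i>\rho\text{ for some }i)\le4\eta/d^2+\varepsilon K.\tag{17}$$

Call the multiples of $d$ in $[0,1]$ *grid points*; there are at most $2/d$ of them. For a grid point $m$, let $\tau_{n,m}$ be the first period $t$ in which $n$ is served and $M_n(t)\le m<M_n(t+1)$. This is an $(\mathcal F_t^{n'})$-stopping time, where $n'$ is the other project. By (2) and Markov's inequality, outside an event of probability at most $4\eta/d^2$,

$$e_{n'}(\tau_{n,m})\le d\quad\text{for all }n,m\text{ with }\tau_{n,m}<\infty.\tag{18}$$

Assume (18). Say that $Y$ *crosses* $m$ in period $t<T'$ if $Y(t)\le m<Y(t+1)$. In that case $t=\tau_{a(t),m}$, both indices are at most $m$, and the unserved project has $M>m$.

Suppose that $Y$ crosses $m$ in period $t$ and $m+d$ in period $t'\ge t$, with no ring in periods $t,\dots,t'-1$. By Lemma 6, the unserved project at time $t'$ has index at most $m$. Its value of $M$ exceeds $m+d$, which contradicts (18). So crossings of consecutive grid points are separated by a ring.

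Let $h_i$ be the number of periods in $[i\Delta,(i+1)\Delta)$ that contain a ring. At most $h_i+1$ grid points are crossed in these periods, and therefore $I_i\le(h_i+2)d$. The variable $h_i$ is independent of $\{i\Delta\le T'\}$, and $\mathbb E\,2^{h_i}\le e^{2\varepsilon\Delta}\le\varepsilon^{-1/20}$. For small $\varepsilon$, Markov's inequality gives

$$\mathbb P\{(h_i+2)d>\rho\}\le4\,\varepsilon^{-1/20}\,2^{-\varepsilon^{-1/12}}\le\varepsilon.$$

Since $\mathbb P(i\Delta\le T')\le\beta^{i\Delta}$, summation proves (17).

Combining (15) and (17),

$$\mathbb E\{Y(T')-Y(0)\}\le2\varepsilon^{1/8}+4\eta\,\varepsilon^{-2/3}+(4\eta+\varepsilon)\Big(1+\frac1{\alpha\Delta}\Big).$$

The lemma follows from (14) and the definition of $\Delta$. ∎
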